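\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{ther}{Theorem}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exap}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\Vor}{\mathcal{V}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\bl}{{\bm\lambda}}
\newcommand{\SNR}{\mathsf{SNR}}

\begin{document}

\title{A Short Proof That Lattice Gaussian Coding Achieves AWGN Channel Capacity for $\SNR>e-1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
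Ling and Belfiore proved that a discrete Gaussian distribution over a suitable lattice achieves the capacity of the additive white Gaussian noise (AWGN) channel, with lattice decoding and no dither, if the signal-to-noise ratio satisfies $\SNR>e$. We give a short, self-contained proof, which works for $\SNR>e-1$ and for all shifts of the lattice at once. Its main step bounds the decoding error by a single value of the theta series. This one inequality yields Poltyrev's exponent for the infinite lattice, and it also controls the dependence of the equivalent noise on the lattice. The power is read off from the density of that noise, so no Fourier analysis is needed. We recover Poltyrev's exponent throughout the range of the original theorem, and obtain an exponentially small error probability at every entropy rate strictly between $1/2$ nat and the capacity.
\end{abstract}

\section{Introduction}

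A lattice code for the additive white Gaussian noise (AWGN) channel has to resist the noise and to meet a power constraint. Poltyrev \cite{Poltyrev} settled the first problem by proving that AWGN-good lattices exist. Erez and Zamir \cite{EZ} reached the capacity $\frac12\log(1+\SNR)$ under lattice decoding by adding a shaping lattice and a dither. Ling and Belfiore \cite[Theorem~3]{LB} dispensed with both. They draw the codeword from a discrete Gaussian distribution over an arbitrary shift of one lattice, which is AWGN-good and has a small flatness factor. With minimum mean-square error (MMSE) lattice decoding, this achieves the capacity for $\SNR>e$, and the error probability decays with Poltyrev's exponent.

Their proof rests on three outside results. These are Poltyrev's theorem, the existence of lattices with a small flatness factor \cite{LLBS}, and Fourier estimates for the variance and entropy of a discrete Gaussian \cite{MR,LLBS}. One lattice must moreover satisfy the first two simultaneously, a point worked out by Alghamdi, Abediseid and Alouini \cite{AAA}.

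Here we prove the theorem without quoting any of these results, under the weaker condition $\SNR>e-1$. Two observations make the proof short. The first is that decoding loses the mass of all candidates except the most likely one, and that nonnegative numbers satisfy
\begin{equation}\label{eq:pair}
\Big(\sum_i \phi_i-\max_i \phi_i\Big)^2\le\sum_{i\ne j}\phi_i\phi_j .
\end{equation}
For Gaussian weights on a lattice, the right-hand side integrates to a value of the theta series. AWGN-goodness and flatness thereby become conditions of the same kind, and one average provides both. The second observation is that the second moment of the equivalent noise determines the signal power. The formula used for the error probability therefore gives the variance estimate as well.

Two earlier simplifications should be mentioned. Campello, Ling and Belfiore \cite[Sec.~IV]{CLB} show that the equivalent noise of the unshifted code is sub-Gaussian, and state the threshold $e-1$, which is repeated in the later arXiv version of \cite{LB}. Their argument still needs an AWGN-good ensemble, flatness and the entropy estimate. It also needs a further step, because sub-Gaussianity alone does not ensure correct decoding when the noise depends on the lattice (Example~\ref{ex:subg}). Campello, Dadush and Ling \cite{CDL} treat every AWGN-good lattice at every SNR by choosing the shift at random. That is a different statement, which does not cover a prescribed shift such as zero.

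Several of our ingredients are borrowed. Lemma~\ref{lem:flat} is a known formula \cite{LLBS}, proved here by a standard argument for random walks on groups; see \cite{DDRT} for $L^2$ smoothing of lattices. Lemma~\ref{lem:avg} is Loeliger's averaging \cite{Loeliger}, which was applied to flatness in \cite{LLBS}. Lemma~\ref{lem:noise} appears in integrated form in \cite[Appendix~C]{LB}. The use of \eqref{eq:pair} is in the spirit of the Bhattacharyya bound, and the fractional powers are Gallager's device \cite{Gallager}. Domb and Feder \cite{DF}, following Shulman and Feder \cite{SF}, bound the error exponent of a given lattice through its distance spectrum. We have not seen elsewhere the norm bound of Lemma~\ref{lem:pair}, its use in Lemma~\ref{lem:error}, or the derivation of the power in Lemma~\ref{lem:rate}.

Section~II introduces the flatness factor and selects the lattice. Section~III proves the coding theorem and compares the proof with earlier ones. Section~IV discusses the hypotheses. Logarithms are to base $e$, so rates are in nats.

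\section{Theta Series and Flatness Factor}

\subsection{Preliminaries}

Let $L\subset\R^n$ be a full-rank lattice whose Voronoi cell $\Vor$ has volume $V$, and put $v_0=V^{2/n}/(2\pi)$. We index Gaussians by their \emph{variance}, and write $f_v$ for the density of $\mathcal N(\bo,v\mathbf I_n)$. Thus $f_v*f_{v'}=f_{v+v'}$ and
\begin{equation}\label{eq:Vf}
Vf_v(\bx)=(v_0/v)^{n/2}e^{-\|\bx\|^2/(2v)} .
\end{equation}

For $L$-periodic functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_q$ refer to the uniform probability measure on $\Vor$. In particular, $\|\cdot\|_1\le\|\cdot\|_q$ for $q\ge1$. The translates of $\Vor$ tile $\R^n$, so for $g\ge0$ and periodic $h\ge 0$,
\begin{equation}\label{eq:unfold}
\Big\langle V\sum_{\bl\in L}g(\cdot+\bl),\,h\Big\rangle=\int_{\R^n}g(\bx)h(\bx)\,d\bx .
\end{equation}

The error probability of the infinite lattice in noise of variance $v$ is $P_\infty(v)=\int_{\R^n\setminus\Vor}f_v$. It increases with $v$, because $\Vor$ is convex and contains $\bo$. A sequence of lattices is \emph{AWGN-good} if $P_\infty(v_0/(e\mu))\to0$ as $n\to\infty$ for each fixed $\mu>1$. Poltyrev's exponent is
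\[
E_P(\mu)=\begin{cases}
\frac12(\mu-1-\log\mu), & 1<\mu\le2,\\
\frac12\log(e\mu/4), & 2\le\mu\le4,\\
\mu/8, & \mu\ge4 .
\end{cases}
\]

\subsection{Flatness Factor}

The periodic Gaussian
\[
F_v(\bx)=V\sum_{\bl\in L}f_v(\bx+\bl)
\]
is even, and it has mean $1$ by \eqref{eq:unfold}. The \emph{flatness factor} and the normalized \emph{theta series} without its constant term are
\[
\epsilon(v)=\max_{\bx}|F_v(\bx)-1|,\qquad
\theta(v)=V\sum_{\bl\in L\setminus\{\bo\}}f_v(\bl).
\]

\begin{lem}[Flatness and theta series]\label{lem:flat}
For every $v>0$,
\[
\epsilon(v)=\|F_{v/2}-1\|_2^2=F_v(\bo)-1=(v_0/v)^{n/2}+\theta(v)-1 .
\]
\end{lem}

\begin{proof}
By \eqref{eq:unfold} and $f_{v/2}*f_{v/2}=f_v$,
\[
F_v(\bx)-1=\langle F_{v/2}-1,\;F_{v/2}(\bx-\cdot)-1\rangle .
\]
Apply the Cauchy--Schwarz inequality, which is an equality at $\bx=\bo$. The last expression comes from \eqref{eq:Vf}.
\end{proof}

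\subsection{Choice of the Lattice}

The next lemma is the only place where we average over lattices.

\begin{lem}[Averaging]\label{lem:avg}
Let $n\ge2$ and $V,v_1,\dots,v_m>0$, and put $K=2m+1$. Some scaled mod-$p$ lattice of volume $V$ satisfies
\[
\theta(v_i)\le K,\quad \epsilon(v_i)\le K(v_0/v_i)^{n/2}\qquad(1\le i\le m).
\]
\end{lem}

\begin{proof}
For a prime $p$, draw $\mathbf g$ uniformly from the nonzero vectors modulo $p$. Let $L=\delta(\mathbb Z\mathbf g+p\mathbb Z^n)$, where $\delta$ is fixed by the volume $\delta^np^{n-1}=V$. If $\bk\in\mathbb Z^n\setminus p\mathbb Z^n$, then $\delta\bk\in L$ with probability $(p-1)/(p^n-1)\le\delta^n/V$. Hence
\[
\E\,\theta(v)\le\delta^n\sum_{\bk\in\mathbb Z^n}f_v(\delta\bk)
+V\sum_{\bk\in\mathbb Z^n\setminus\{\bo\}}f_v(\delta p\bk).
\]
Let $p\to\infty$ with $n$ fixed, so that $\delta\to0$ and $\delta p\to\infty$. The first term is a Riemann sum tending to $1$, and the second tends to $0$. Lemma~\ref{lem:flat} then gives $\E\,\epsilon(v)\le(v_0/v)^{n/2}+o(1)$. So for large $p$ the sum
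\[
\sum_{i=1}^m\big[\theta(v_i)+(v_i/v_0)^{n/2}\epsilon(v_i)\big]
\]
has mean at most $K$, and it is at most $K$ for some $\mathbf g$. All its terms are nonnegative.
\end{proof}

\section{The Coding Scheme and Its Error Probability}

Fix a signal variance $s$, a noise variance $w$ and a shift $\bc\in\R^n$. In the scheme of \cite{LB}, the codeword $\X$ has the lattice Gaussian distribution
\begin{equation}\label{eq:prior}
\mathbb P(\X=\bx)=\frac{Vf_s(\bx)}{F_s(\bc)},\qquad \bx\in L-\bc .
\end{equation}
Its power is $P=\frac1n\E\|\X\|^2$. As in \cite{LB}, its rate is the entropy rate $R=\frac1n\mathbb H(\X)$. We put $\SNR=s/w$, which will be the limit of $P/w$.

The channel output is $\Y=\X+\W$, where $\W\sim f_w$ is independent of $\X$. The MMSE lattice decoder returns the point of $L-\bc$ nearest to $\alpha\Y$, where $\alpha=s/(s+w)$. Its error probability is $P_e=\mathbb P(\Z\notin\Vor)$, where
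\[
\Z=\X-\alpha\Y=(1-\alpha)\X-\alpha\W
\]
is the equivalent noise. Define
\[
a=\alpha s,\qquad b=\alpha w,\qquad \mu=\frac{v_0}{eb}=\frac{V^{2/n}}{2\pi e b}.
\]
Then $a+b=s$ and $a/b=\SNR$. In the notation of \cite{LB}, $s=\sigma_s^2$, $w=\sigma_w^2$, $b=\tilde\sigma_w^2$ and $\mu=1+\varepsilon''$.

\begin{lem}[Equivalent noise]\label{lem:noise}
The density of $\Z$ is
\[
f_b(\bz)\,\frac{F_a(\bz+\bc)}{F_s(\bc)} .
\]
\end{lem}

\begin{proof}
The law of $\Z$ given $\X=\bx$ does not depend on the input distribution, so we may compute it for the continuous input $f_s$. For that input, $\alpha\Y$ and $\Z$ are jointly Gaussian and uncorrelated, with variances $a$ and $b$ and with sum $\X$. The conditional density is therefore $f_a(\bx-\bz)f_b(\bz)/f_s(\bx)$. Multiply by \eqref{eq:prior} and sum over $\bx\in L-\bc$.
\end{proof}

\subsection{Error Probability}

Consider the Gaussian mass that a coset of $L$ has outside the Voronoi cell,
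\[
G(\bu)=V\sum_{\bz\in(\bu+L)\setminus\Vor}f_b(\bz).
\]
By \eqref{eq:unfold} and Lemma~\ref{lem:noise}, this function governs both error probabilities:
\begin{equation}\label{eq:both}
P_\infty(b)=\|G\|_1,\qquad F_s(\bc)P_e=\langle G,F_a(\cdot+\bc)\rangle .
\end{equation}
The following bound on $G$ is the main step of the proof.

\begin{lem}[Pair bound]\label{lem:pair}
For every lattice and $1\le t\le2$,
\[
\|G\|_{2/t}\le\theta(2tb)^{t/2}\,\big[t^t(e\mu)^{1-t}\big]^{n/2}.
\]
\end{lem}

\begin{proof}
Put $\phi=Vf_b$, and let $\bz,\bz'$ range over $\bu+L$. The sum defining $G(\bu)$ omits a largest term of $\sum_{\bz}\phi(\bz)$. Hence $G(\bu)\le\sum_{\bz'\ne\bz}\phi(\bz')$ for each $\bz$. Multiplying by $\phi(\bz)$ and summing gives $G(\bu)^2\le\sum_{\bz\ne\bz'}\phi(\bz)\phi(\bz')$, which is \eqref{eq:pair}.

The map $x\mapsto x^{1/t}$ is subadditive. By \eqref{eq:Vf}, $\phi^{1/t}=\kappa Vf_{tb}$ with $\kappa=[t(e\mu)^{1/t-1}]^{n/2}$. Therefore
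\[
G(\bu)^{2/t}\le\kappa^2V^2\sum_{\bz\in\bu+L}\ \sum_{\bl\in L\setminus\{\bo\}}f_{tb}(\bz)f_{tb}(\bz+\bl).
\]
By \eqref{eq:unfold} and $f_{tb}*f_{tb}=f_{2tb}$, the right-hand side has mean $\kappa^2\theta(2tb)$ over $\bu\in\Vor$. Raise this to the power $t/2$.
\end{proof}

\begin{corol}[Poltyrev's exponent]\label{cor:polt}
Let $\mu>1$ and $K\ge1$. If $\theta(2\mu b)$, $\theta(4b)$ and $\theta(\mu b)$ are at most $K$, then
\[
P_\infty(b)\le K^{\mu/2}e^{-nE_P(\mu)} .
\]
Moreover, a sequence of lattices with bounded $\theta(2v_0/e)$ is AWGN-good.
\end{corol}

\begin{proof}
We have $P_\infty(b)\le\|G\|_{2/t}$. For $\mu\le4$, take $t=\min\{\mu,2\}$. For $\mu>4$, the bound with $t=2$ equals
\[
\sum_{\bl\ne\bo}e^{-\frac{\|\bl\|^2}{8b}}
\le\Big(\sum_{\bl\ne\bo}e^{-\frac{\|\bl\|^2}{2\mu b}}\Big)^{\mu/4}
=\big(e^{-n/2}\theta(\mu b)\big)^{\mu/4}.
\]
The case $1<\mu\le2$ uses only $\theta(2\mu b)=\theta(2v_0/e)$, whatever the noise variance. Since $P_\infty$ is monotone, the last claim follows.
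\end{proof}

The case $t=1$ of the same lemma takes us from the infinite lattice to the shaped code.

\begin{lem}[Error probability]\label{lem:error}
For every lattice and every shift,
\[
|F_s(\bc)P_e-P_\infty(b)|\le\min\Big\{\epsilon(a)P_\infty(b),\sqrt{\epsilon(2a)\theta(2b)}\Big\}.
\]
\end{lem}

\begin{proof}
By \eqref{eq:both}, the left-hand side is $|\langle G,F_a(\cdot+\bc)-1\rangle|$. This is at most $\epsilon(a)\|G\|_1$, and also at most $\|F_a-1\|_2\|G\|_2$. Now use Lemma~\ref{lem:flat}, and Lemma~\ref{lem:pair} with $t=1$.
\end{proof}

The first bound is the one in \cite{LB}. The second asks for flatness at variance $2a$ instead of $a$, and this is what lowers the SNR threshold.

\subsection{Power and Rate}

Taking the expected negative logarithm of \eqref{eq:prior} and using \eqref{eq:Vf}, we obtain the identity
\begin{equation}\label{eq:rate}
R=\frac12\log\frac{s}{v_0}+\frac{P}{2s}+\frac1n\log F_s(\bc).
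\end{equation}
Lemma~\ref{lem:noise} controls both $P$ and $F_s(\bc)$.

\begin{lem}[Power]\label{lem:rate}
Let $0<v<s$ and $\varepsilon=\epsilon(v)<1$. For every shift,
\[
|F_s(\bc)-1|\le\varepsilon,\qquad
\Big|\frac Ps-1\Big|\le\frac{s}{s-v}\cdot\frac{2\varepsilon}{1-\varepsilon}.
\]
\end{lem}

\begin{proof}
Neither claim involves the channel, so we may take $w=s(s-v)/v$. Then $a=v$ and $b=s-v$. The density in Lemma~\ref{lem:noise} integrates to $1$, so $F_s(\bc)$ is an average of values of $F_a$. This proves the first claim. It follows that the density of $\Z$ differs from $f_b$ by at most $\frac{2\varepsilon}{1-\varepsilon}f_b$ at each point, whence
\[
\Big|\frac1n\E\|\Z\|^2-b\Big|\le\frac{2\varepsilon}{1-\varepsilon}\,b .
\]
On the other hand,
\[
\frac1n\E\|\Z\|^2=(1-\alpha)^2P+\alpha^2w=b+(b/s)^2(P-s).\qedhere
\]
\end{proof}

We can now state the coding theorem. Its first part concerns given lattices, and its second part supplies them.

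\begin{ther}[Coding theorem]\label{thm:main}
Fix $s,w>0$ and $\mu>1$, and consider lattices of dimension $n\to\infty$ with $V^{2/n}=2\pi e\mu b$. The following statements hold uniformly over all shifts $\bc\in\R^n$.
\begin{enumerate}
\item For any such sequence with $\epsilon(a)\to0$,
\begin{equation}\label{eq:limits}
P\to s,\qquad R\to\tfrac12\log(1+\SNR)-\tfrac12\log\mu ,
\end{equation}
and, for large $n$,
\begin{equation}\label{eq:LB}
P_e\le\frac{1+\epsilon(a)}{1-\epsilon(s)}\,P_\infty(b).
\end{equation}
In particular, $P_e\to0$ if the sequence is AWGN-good.
\item Let $\SNR>e-1$ and $\mu<(1+\SNR)/e$. There is an AWGN-good sequence of scaled mod-$p$ lattices for which \eqref{eq:limits} holds with exponentially small errors, and
\begin{equation}\label{eq:final}
P_e=O\big(e^{-nE_P(\mu)}+e^{-n/20}\big).
\end{equation}
If also $\mu<\SNR/e$ or $\mu\le3/2$, then $P_e=O(e^{-nE_P(\mu)})$.
\end{enumerate}
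\end{ther}

\begin{proof}
Note that $s/v_0=(1+\SNR)/(e\mu)$. By Lemma~\ref{lem:rate} and \eqref{eq:rate}, if $\epsilon(v)\to0$ for some fixed $v<s$, then $\epsilon(s)\to0$ and \eqref{eq:limits} holds with errors $O(\epsilon(v))$. Part~1 follows from the choice $v=a$ and the first bound of Lemma~\ref{lem:error}.

In Part~2 we have $v_0<s$. Fix $v\in(v_0,s)$ and apply Lemma~\ref{lem:avg} to the variances
\[
v,\quad a,\quad 2a,\quad 2b,\quad 4b,\quad \mu b,\quad 2\mu b,
\]
so that $K=15$. Then $\epsilon(v)$ is exponentially small, which gives \eqref{eq:limits} and $F_s(\bc)\to1$. By Corollary~\ref{cor:polt}, the sequence is AWGN-good and $P_\infty(b)=O(e^{-nE_P(\mu)})$. Since $2a/v_0>2\alpha>2-2/e>e^{1/5}$,
\[
\sqrt{\epsilon(2a)\theta(2b)}\le K\Big(\frac{v_0}{2a}\Big)^{n/4}\le Ke^{-n/20},
\]
and Lemma~\ref{lem:error} yields \eqref{eq:final}. If $\mu\le3/2$, then $E_P(\mu)\le E_P(3/2)<0.048<1/20$, so the first term dominates. If $\mu<\SNR/e$, then $v_0<a$, so $\epsilon(a)\to0$ and \eqref{eq:LB} applies.
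\end{proof}

Since $\mu$ may be arbitrarily close to $1$, the scheme achieves every rate below $\frac12\log(1+\SNR)$ when $\SNR>e-1$. To respect a given average power limit for all large $n$, take $s$ slightly below that limit.

\begin{rem}
The volume conditions imposed in \cite{LB} amount to $1<\mu<\SNR/e$. Theorem~\ref{thm:main} gives Poltyrev's exponent on all of this range, including the expurgated part. It also gives that exponent for every admissible $\mu$ when $e-1<\SNR\le e$, because then $\mu<1+1/e<3/2$.
\end{rem}

\subsection{Comparison with Earlier Proofs}

The proof in \cite{LB} combines Lemmas~\ref{lem:flat}--\ref{lem:noise}, in other forms, with two separate theories. One is Poltyrev's theorem, whose derivation for the mod-$p$ ensemble conditions on the norm of the noise, counts lattice points in balls and optimizes over a radius \cite{AAA}. The other is the estimation of moments by Poisson summation \cite{MR,LLBS}. Lemma~\ref{lem:pair} and its corollary replace the first, and Lemma~\ref{lem:rate} replaces the second. Volumes of balls, tail bounds and the dual lattice no longer appear, and the range $e-1<\SNR\le e$ costs one use of the Cauchy--Schwarz inequality.

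The argument of \cite{CLB} replaces Lemma~\ref{lem:noise} by the sub-Gaussian bound $\E\,e^{\by^T\Z}\le e^{b\|\by\|^2/2}$ for $\bc=\bo$. It then appeals to an average over lattices. That average treats the law of the noise as fixed, whereas the law of $\Z$ changes with $L$. The following example shows that the distinction matters.

\begin{exap}\label{ex:subg}
Let $L$ be any lattice with $1<\mu<4/e$, and fix $v\in(v_0,4b)$. Let $\X'$ have the distribution \eqref{eq:prior} with $\bc=\bo$ and with $v$ in place of $s$. Completing the square and using Lemma~\ref{lem:flat},
\[
\E\,e^{\by^T\X'}=e^{v\|\by\|^2/2}\,\frac{F_v(v\by)}{F_v(\bo)}\le e^{v\|\by\|^2/2}.
\]
So $\Z'=\sqrt{b/v}\,\X'$ obeys the same sub-Gaussian bound as $\Z$. Since $\sqrt{b/v}>1/2$, the vector $\Z'$ is closer to $\X'$ than to $\bo$ unless $\X'=\bo$. Hence
\[
\mathbb P(\Z'\in\Vor)=\frac{(v_0/v)^{n/2}}{F_v(\bo)}\le(v_0/v)^{n/2},
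\]
and decoding fails with probability tending to $1$.
\end{exap}

Thus a proof near capacity must use more about $\Z$ than sub-Gaussianity. Lemma~\ref{lem:error} does so, and confirms the threshold stated in \cite{CLB} for the AWGN channel.

\section{Conclusions and Discussion}

The coding theorem follows from the density of the equivalent noise, the inequality \eqref{eq:pair}, and the mean of the theta series. We close with two comments on its hypotheses.

First, the threshold $e-1$ cannot be lowered in Theorem~\ref{thm:main}. For $\bc=\bo$ we have $F_s(\bo)\ge(v_0/s)^{n/2}$, so \eqref{eq:rate} gives $R\ge P/(2s)$ for every lattice. The limits \eqref{eq:limits} then force the limiting rate to be at least $1/2$, that is, $\mu\le(1+\SNR)/e$. For $\mu>1$ this requires $\SNR>e-1$. This says nothing about schemes whose power stays away from $s$.

Second, a statement about all shifts needs more than AWGN-goodness, which is why flatness is required both in \cite{LB} and here. If $L$ is AWGN-good with $v_0$ fixed, then so is $L\times n\mathbb Z$. But the shift $(\bo,n/2)$ forces $\|\X\|^2\ge n^2/4$, so the power diverges. When the shift may be chosen, AWGN-goodness does suffice \cite{CDL}. The Appendix recalls why; it is not used in the proof of Theorem~\ref{thm:main}.

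\appendix[Arbitrary Lattices with a Chosen Shift]

This is the argument of Campello, Dadush and Ling \cite{CDL}, with a second moment in place of their Chernoff bound. Let $L$ and $\SNR$ be arbitrary, and draw $\bc$ from $\Vor$ with density $F_s(\bc)/V$. By \eqref{eq:prior} and \eqref{eq:unfold}, the unconditional density of $\X$ is then $f_s$, and so that of $\Z$ is $f_b$. Therefore
\[
\E_{\bc}P_e=P_\infty(b),\quad
\E_{\bc}\Big(\frac Ps-1\Big)^2\le\frac2n,\quad
\E_{\bc}\frac1{F_s(\bc)}=1 .
\]
The middle bound is Jensen's inequality, since $\|\X\|^2/(ns)$ has mean $1$ and variance $2/n$. Divide each quantity by the corresponding right-hand side and add. Some shift makes the sum at most $3$, and so has $P_e\le3P_\infty(b)$, $|P/s-1|\le\sqrt{6/n}$ and $F_s(\bc)\ge1/3$. For this shift, \eqref{eq:rate} gives
\[
R\ge\frac12\log(1+\SNR)-\frac12\log\mu-\sqrt{\frac{3}{2n}}-\frac{\log3}{n}.
\]

\end{document}
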